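# OPTIMAL COMPLEXITY OF APPROXIMATING FIXED POINTS OF DEMIMETRIC MAPPINGS IN AN UNKNOWN M-NORM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider finitely many mappings on $\mathbb R^d$, $d\ge4$, that have a common fixed point in the unit ball and are demimetric with respect to one $M$-norm. The matrix $M$ is unknown, and its condition number is at most a fixed $\kappa>1$. We prove that the worst-case number of evaluations needed to reach a normalized residual $\varepsilon$ has the exact order
$$d^2\log\big(1+(d\varepsilon)^{-2}\big).$$
This holds for deterministic and randomized algorithms, and for all $\varepsilon$ below a threshold depending only on $\kappa$. In this range the Mann iteration has optimal order down to accuracy $1/d$, and a weighted centre of gravity method has optimal order beyond it. If a split variational inclusion with its ordinary resolvents is added, even a single known linear equation, then $(c/\varepsilon)^{(d-3)/2}$ evaluations can be necessary, where $c=c(\kappa)>0$. Both lower bounds hold for one continuous mapping with a unique fixed point.

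*Key words and phrases:* Demimetric mapping; Split variational inclusion problem; Mann iteration; Oracle complexity.

2010 *Mathematics Subject Classification.* Primary 47H10; 47H09. Secondary 90C60.

## 1. INTRODUCTION

In 2012, Byrne *et al.* [2] gave iterative methods for the split variational inclusion problem. In its general form, the problem asks for a point $\zeta$ with

$$0\in\chi_i(\zeta)\quad\text{and}\quad 0\in\Xi_i(\Upsilon\zeta),\qquad i=1,\dots,N. \tag{1.1}$$

Here $\chi_i$ and $\Xi_i$ are maximal monotone on Hilbert spaces $\Sigma_1$ and $\Sigma_2$, and $\Upsilon:\Sigma_1\to\Sigma_2$ is bounded and linear. Kazmi and Rizvi [6], and later Pan and Wang [11], required the solution to be also a fixed point of a nonexpansive mapping. In 2023, Mehra *et al.* [9] considered the following version of Takahashi's demimetric mappings [16]. For a positive definite operator $M$, write $\langle x,y\rangle_M=\langle x,My\rangle$.

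**Definition 1.1.** Let $\xi<1$. A mapping $\Lambda:\Sigma_1\to\Sigma_1$ with nonempty fixed point set $F(\Lambda)$ is *$\xi$-demimetric with respect to the $M$-norm* if
$$\langle\zeta-\zeta^\dagger,(I-\Lambda)\zeta\rangle_M\ge\frac{1-\xi}2\|(I-\Lambda)\zeta\|_M^2\qquad(\zeta\in\Sigma_1,\ \zeta^\dagger\in F(\Lambda)).$$

In 2024, Patel and Shukla [13] adopted this definition and proposed an inertial viscosity method for finding a solution of (1.1) that is fixed by finitely many such mappings. The operator $M$ occurs in their definition but nowhere in their algorithm. The Mann iteration does not use $M$ either. This raises a basic question: how efficiently can these problems be solved by a method that is not told the metric?

For a known Euclidean metric on $\mathbb R^d$, the answer is classical [5, 10]. The Mann iteration reaches residual $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations, and cutting plane methods reach it in $O(d\log(1/\varepsilon))$. The second bound is the better one once $\varepsilon$ is somewhat below $d^{-1/2}$. For mappings that are nonexpansive in a known $\ell_p$-norm, a lower bound of order $d\log(1/\varepsilon)/\log d$ at high accuracy was recently proved in [4].

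We answer the question in $\mathbb R^d$, $d\ge 4$, when $M$ has condition number at most $\kappa>1$, a solution lies in the unit ball, and $\varepsilon\le\varepsilon_0(\kappa)$.

- For the fixed point problem, the optimal number of evaluations is, up to factors depending only on $\kappa$,
$$\Phi(d,\varepsilon)=d^2\log\Big(1+\frac1{d^2\varepsilon^2}\Big).$$
So no choice of inertia, anchoring, memory or randomization improves the order of the Mann iteration when $\varepsilon\ge1/d$. At high accuracy, not knowing $M$ costs a factor of order $d$, however close the fixed $\kappa$ is to $1$.
- If (1.1) must be solved as well, the optimal number lies between $(c/\varepsilon)^{(d-3)/2}$ and $(C/\varepsilon)^d$. With $M$ known, it is $O(d\log(1/\varepsilon))$.

Our algorithm cuts in the space of pairs $(M,M\zeta^\dagger)$ and evaluates the mappings where the current affine model vanishes. This kind of lifting is known. It goes back to the ellipsoid against hope method [12], and the closest uses are those of Zhang *et al.* [18] for variational inequalities with linear deviations and of Daskalakis, Farina and Zhang [3] for $\ell_p$-contractions. See also [1] for the Minty condition and a weighted version of it.

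Lifting and a standard volume argument give $O(d^2\log(d/\varepsilon))$ evaluations. To reach the sharp order, we weight the centre of gravity by a Tikhonov term, which forces the iterates to move slowly. To our knowledge, the sharp upper bound and both lower bounds are new. The first lower bound uses a chain of hidden coordinates in the manner of [10], and makes each link of the chain cost a separate search in dimension proportional to the length of the chain.

## 2. PRELIMINARIES

Throughout, $\Sigma_1=\mathbb R^d$ with its Euclidean norm, $\kappa>1$ is fixed, and logarithms are natural. The letters $c,C$ denote positive constants depending only on $\kappa$, whose values may change from line to line. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The space $\mathbb S^d$ of symmetric matrices carries the Frobenius inner product. We also fix $\eta\in(0,1/2]$ with $(1+\eta)^4\le\kappa$.

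An *instance* is a family $\Lambda_1,\dots,\Lambda_N$ of mappings that are $\xi$-demimetric with respect to one $M$-norm, with $I\preceq M\preceq\kappa I$, and have a common fixed point $\zeta^\dagger$ with $\|\zeta^\dagger\|\le1$. Definition 1.1 is unchanged by scaling $M$, so every $M$ of condition number at most $\kappa$ is allowed.

For each $\zeta$, take the first index $i$ maximizing $\|\zeta-\Lambda_i\zeta\|$, and put
$$G(\zeta)=\frac{1-\xi}2(\zeta-\Lambda_i\zeta),\qquad r(\zeta)=\|G(\zeta)\|.$$
We call $r$ the *residual*. Definition 1.1 gives
$$\langle G(\zeta),\zeta-\zeta^\dagger\rangle_M\ge\|G(\zeta)\|_M^2. \tag{2.1}$$

An *evaluation* at $\zeta$ returns $\Lambda_1\zeta,\dots,\Lambda_N\zeta$. An *algorithm* knows $d,\kappa,\xi,\varepsilon$, but not $M$. It chooses each point as a Borel function of the earlier answers and, if randomized, of a random seed. It *succeeds* if it evaluates a point with $r(\zeta)\le\varepsilon$. Allowing an unevaluated output would change the count by at most one. Only evaluations are counted.

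**Lemma 2.1.** [7] *For a probability measure with a log-concave density, every closed half-space containing the centroid has measure at least $1/e$.*

**Lemma 2.2.** (Prékopa–Leindler inequality [14]) *If $f,g,h\ge0$ are integrable on a Euclidean space and $h(\frac{p+p'}2)^2\ge f(p)g(p')$ for all $p,p'$, then $(\int h)^2\ge\int f\int g$.*

**Lemma 2.3.** [15] *If $Z_1,\dots,Z_k$ are jointly Gaussian with mean zero and $a_1,\dots,a_k>0$, then $\mathbb P(|Z_i|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|Z_i|\le a_i)$.*

**Lemma 2.4.** [17]

(i) *The unit ball and the unit sphere of $\mathbb R^d$ have $\rho$-nets with at most $(1+2/\rho)^d$ points.*

(ii) *If $\mathcal N$ is a $1/4$-net of the sphere and $E\in\mathbb S^d$, then $\|E\|\le2\max_{w\in\mathcal N}|\langle w,Ew\rangle|$.*

(iii) *An $m\times m$ matrix with independent standard normal entries has expected operator norm at most $2\sqrt m$.*

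For the lower bounds, call a Borel mapping $G:\mathbb R^d\to\mathbb R^d$ *admissible* for $(M,\zeta^\dagger)$ if it satisfies (2.1) and vanishes only at $\zeta^\dagger$. Then $\Lambda=I-\frac2{1-\xi}G$ is $\xi$-demimetric with $F(\Lambda)=\{\zeta^\dagger\}$, and evaluating $\Lambda$ is equivalent to evaluating $G$.

**Lemma 2.5.** *Let $G$ be admissible, and fix a randomized algorithm making at most $n$ evaluations. There is a continuous $\widehat G$, admissible for the same $(M,\zeta^\dagger)$, such that the runs on $G$ and $\widehat G$ have the same points and answers with probability at least $11/12$.*

*Proof.* Let $\nu(S)$ be the expected number of evaluations in $S$ during the run on $G$. This is a finite Borel measure. By Lusin's theorem there is a compact set $S\ni\zeta^\dagger$ such that $G|_S$ is continuous and $\nu(\mathbb R^d\setminus S)\le1/12$. Extend $G|_S$ to a continuous mapping $G_1$ on $\mathbb R^d$.

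Inequality (2.1) says that $G(\zeta)$ lies in the closed $M$-ball with diameter $[0,\zeta-\zeta^\dagger]$. Let $G_2(\zeta)$ be the $M$-projection of $G_1(\zeta)$ onto this ball. Put $a(\zeta)=\min\{1,\operatorname{dist}(\zeta,S)\}$ and
$$\widehat G(\zeta)=(1-a(\zeta))G_2(\zeta)+a(\zeta)(\zeta-\zeta^\dagger).$$
This mapping is continuous, satisfies (2.1) and equals $G$ on $S$. Outside $S$, its $M$-inner product with $\zeta-\zeta^\dagger$ is positive, so it does not vanish. The two runs agree whenever the run on $G$ stays in $S$. ∎

## 3. MAIN RESULTS

We begin with the algorithm. Put
$$K_0=\{(X,b)\in\mathbb S^d\times\mathbb R^d:\ \tfrac12I\preceq X\preceq2\kappa I,\ \|b\|\le2\kappa\}.$$
A pair $(X,b)$ represents a candidate metric $X$ and a candidate fixed point $z(X,b)=X^{-1}b$. Define
$$\Psi(X,b)=\langle b,X^{-1}b\rangle=\|z(X,b)\|_X^2,$$
and let $\mu$ be the probability measure on $K_0$ with density proportional to $e^{-d^2\Psi}$.

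**Theorem 3.1.** *For any instance on $\mathbb R^d$, define*
$$\begin{cases}(X_n,b_n)=\dfrac1{\mu(K_n)}\displaystyle\int_{K_n}(X,b)\,d\mu,\\[2mm] \zeta_n=X_n^{-1}b_n,\\[1mm] K_{n+1}=\{(X,b)\in K_n:\langle G(\zeta_n),X\zeta_n-b\rangle\ge0\},\end{cases} \tag{3.1}$$
*stopping if $G(\zeta_n)=0$. Then, for every $\varepsilon\in(0,1]$, a point with $r(\zeta_n)\le\varepsilon$ is reached within*
$$C\,d^2\log\Big(2+\frac1{d\varepsilon}\Big)$$
*evaluations.*

*Proof.* Take $p=(X,b)$ and $p'=(X',b')$ in $K_0$, and let $z,z',\bar z$ be the values of $z(\cdot)$ at $p$, $p'$ and their midpoint. Expanding the squares gives
$$\frac{\Psi(p)+\Psi(p')}2-\Psi\Big(\frac{p+p'}2\Big)=\frac{\|z-\bar z\|_X^2+\|z'-\bar z\|_{X'}^2}2\ge\frac18\|z-z'\|^2. \tag{3.2}$$
Thus $\Psi$ is convex and $\mu$ is log-concave. Each cut in (3.1) passes through the centroid. By Lemma 2.1, the iteration is well defined and
$$e^{-1}\le\frac{\mu(K_{n+1})}{\mu(K_n)}\le1-e^{-1}. \tag{3.3}$$

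Let $L\ge1$ be an integer, put $n=Ld^2$, and suppose that $r(\zeta_t)>\varepsilon$ for all $t<n$. We must show that $L\le C\log R$, where $R=2+1/(d\varepsilon)$.

**Step 1: The iterates move slowly.** Let $\mu_s$ be $\mu$ conditioned on $K_s$. We use Maurey's argument for concentration [8]. Suppose that $A,A'\subset K_s$ are Borel sets whose images under $z(\cdot)$ are at distance at least $\rho$. By (3.2), Lemma 2.2 applies to
$$f=1_Ae^{-d^2\Psi},\qquad g=1_{A'}e^{-d^2\Psi},\qquad h=1_{K_s}e^{-d^2\Psi-d^2\rho^2/8}.$$
It yields
$$\mu_s(A)\mu_s(A')\le e^{-d^2\rho^2/4}. \tag{3.4}$$

Let $a_i$ be a $\mu_s$-median of the coordinate $z_i$. Then (3.4) gives $\mu_s(|z_i-a_i|\ge\rho)\le4e^{-d^2\rho^2/4}$. Integrating and summing over $i$, we get $\int\|z-a\|^2d\mu_s\le16/d$.

The point $\zeta_s$ minimizes $y\mapsto\int\|z-y\|_X^2\,d\mu_s$, because the gradient of this convex function is $2(X_sy-b_s)$. Hence $\int\|z-\zeta_s\|^2d\mu_s\le64\kappa/d$, and the set
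$$A_s=\{p\in K_s:\|z(p)-\zeta_s\|^2\le128\kappa/d\}$$
satisfies $\mu_s(A_s)\ge1/2$. For $s\le t$, (3.3) gives $\mu_s(A_t)\ge e^{-(t-s)}/2$. Applying (3.4) to $A_s$ and $A_t$, we obtain
$$\|\zeta_t-\zeta_s\|\le2\sqrt{128\kappa/d}+\frac2d\sqrt{t-s+\log4}.$$
Therefore
$$\|\zeta_t-\zeta_s\|^2\le C\,\frac{t-s+d}{d^2}\qquad(s\le t<n). \tag{3.5}$$

**Step 2: The spectrum of the path.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sum_{t<n}\zeta_t\zeta_t^T$, with orthonormal eigenvectors $f_1,\dots,f_d$.

For $1\le j\le d$, divide the times $0,\dots,n-1$ into $j$ intervals of diameter at most $n/j$. Let $V$ be the span of the first iterates of these intervals. Then $\dim V\le j$, and the variational characterization of eigenvalues and (3.5) give
$$\sum_{i>j}\lambda_i\le\sum_{t<n}\operatorname{dist}(\zeta_t,V)^2\le\frac{CnL}j.$$
For $i\ge2$, take $j=\lfloor i/2\rfloor$. The left side is then at least $(i-j)\lambda_i$. For $i=1$, use $\|\zeta_t\|\le4\kappa$. In both cases,
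$$\lambda_i\le CL^2d^2/i^2. \tag{3.6}$$

**Step 3: Many metrics survive.** Put $g_t=G(\zeta_t)/r(\zeta_t)$, $D=d(d+1)/2$, and
$$\mathcal E=\{E\in\mathbb S^d:\ \|E\|\le\tfrac12,\ |\langle g_t,E\zeta_t\rangle|\le\tfrac\varepsilon2\text{ for all }t<n\}.$$
By (2.1), $\langle g_t,M\zeta_t-M\zeta^\dagger\rangle>\varepsilon$. Consequently,
$$(M+E,\ M\zeta^\dagger+y)\in K_n\qquad\text{whenever }E\in\mathcal E,\ \|y\|\le\varepsilon/2. \tag{3.7}$$

To estimate the volume of $\mathcal E$, give $E\in\mathbb S^d$ the Gaussian density proportional to $e^{-Q(E)/2}$, where
$$Q(E)=128d\|E\|_F^2+\frac{16}{\varepsilon^2}\sum_{t<n}\langle g_t,E\zeta_t\rangle^2.$$
We have $\mathbb E\,Q(E)=D$, and every linear functional whose square is at most $Q$ has variance at most $1$. So the numbers $v_t=16\varepsilon^{-2}\,\mathbb E\langle g_t,E\zeta_t\rangle^2$ satisfy $v_t\le1$ and $\sum_tv_t\le D$. Chebyshev's inequality gives
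$$\mathbb P\big(|\langle g_t,E\zeta_t\rangle|\le\varepsilon/2\big)\ge1-v_t/4\ge e^{-v_t}.$$

For a unit vector $w$, the variance of $\langle w,Ew\rangle$ is at most $1/(128d)$. Hence $\mathbb P(|\langle w,Ew\rangle|>1/4)\le2e^{-4d}$. Using a $1/4$-net of the sphere and Lemmas 2.3 and 2.4, we find
$$\mathbb P(E\in\mathcal E)\ge(1-2\cdot9^de^{-4d})\,e^{-D}\ge\tfrac12e^{-D}.$$
The Gaussian density is at most $(\det Q)^{1/2}$, so
$$\operatorname{vol}\mathcal E\ge\tfrac12e^{-D}(\det Q)^{-1/2}. \tag{3.8}$$

Extend the form $Q/(128d)$ by the same formula to all $d\times d$ matrices. All eigenvalues of the extension are at least $1$. By interlacing, extending does not decrease the determinant.

In the orthonormal basis $\{e_kf_i^T\}$, where $e_k$ are the coordinate vectors, the diagonal entries of the extension are
$$1+\frac1{8d\varepsilon^2}\sum_{t<n}\langle g_t,e_k\rangle^2\langle\zeta_t,f_i\rangle^2.$$
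For fixed $i$, their average over $k$ is $1+\lambda_i/(8d^2\varepsilon^2)$. Hadamard's inequality, the arithmetic–geometric mean inequality, (3.6) and $d^d/d!\le e^d$ now give
$$\frac{\det Q}{(128d)^D}\le\prod_{i=1}^d(1+\lambda_iR^2)^d\le\prod_{i=1}^d\Big(\frac{CLRd}i\Big)^{2d}\le(CLR)^{2d^2}. \tag{3.9}$$

**Step 4: Conclusion.** The matrices occurring in $K_0$ lie in the Frobenius ball of radius $2\kappa\sqrt d$. Its volume is at most $(8\pi e\kappa^2d/D)^{D/2}\le(C/d)^{D/2}$. Also $0\le\Psi\le8\kappa^2$ on $K_0$. From (3.7)–(3.9) and $1/\varepsilon\le dR$, we obtain
$$\mu(K_n)\ge e^{-8\kappa^2d^2}\Big(\frac\varepsilon{4\kappa}\Big)^d\frac{\operatorname{vol}\mathcal E}{(C/d)^{D/2}}\ge\exp\big(-Cd^2\log(LR)\big).$$
On the other hand, (3.3) gives $\mu(K_n)\le\exp(-Ld^2/e)$. Thus $L\le C\log(LR)$, which implies $L\le C\log R$ since $R\ge2$. ∎

The next theorem gives the matching lower bound.

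**Theorem 3.2.** *There are $c,\varepsilon_0>0$, depending only on $\kappa>1$, with the following property. Let $d\ge4$, $\xi<1$ and $0<\varepsilon\le\varepsilon_0$. For every randomized algorithm making at most $c\,\Phi(d,\varepsilon)$ evaluations, there is an instance on which it succeeds with probability at most $1/3$. The instance consists of one continuous mapping with a unique fixed point.*

*Proof.* Put $c_1=\eta e^{-60}/800$, $\varepsilon_0=c_1/2$ and
$$m=\min\{\lfloor d/2\rfloor,\lfloor c_1/\varepsilon\rfloor\}\ge2.$$
Define
$$\gamma=\frac1{2\sqrt m},\qquad\beta=\frac\eta{20\sqrt m},\qquad\tau=20\sqrt m\,\varepsilon,\qquad\delta=\frac\tau{\beta\sqrt m}=\frac{20\tau}\eta,\qquad q=\frac\gamma\delta.$$
Then $\log q=60+\log(c_1/(m\varepsilon))\ge60$.

We have $\Phi(d,\varepsilon)\le Cm^2\log q$. If $m=\lfloor c_1/\varepsilon\rfloor$, this follows from $\Phi\le\varepsilon^{-2}$. If $m=\lfloor d/2\rfloor$, it follows from $d\le3m$ and
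$$\log\big(1+(d\varepsilon)^{-2}\big)\le\log(1+c_1^{-2})+2\log\big(c_1/(m\varepsilon)\big).$$
It therefore suffices to treat algorithms making at most $n$ evaluations, where
$$1\le n\le\frac{m^2\log q}{400}. \tag{3.10}$$

**Step 1: A random instance.** Write $\zeta=(x,y,h)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^{d-2m}$. Partition the $(x,y)$-space into countably many cubes of diameter at most $\varepsilon$. Choose independently:

- a point $x^*$, uniform in $[-\gamma,\gamma]^m$;
- an $m\times m$ matrix $B$ with independent $N(0,\beta^2)$ entries;
- for every cube $\Gamma$, vectors $\omega_{\Gamma,1},\omega_{\Gamma,2},\dots$, independent and uniform in $\{\pm m^{-1/2}\}^m$.

Set
$$\zeta^\dagger=(x^*,Bx^*,0),\qquad\|(x,y,h)\|_M^2=\|x\|^2+\|y-Bx\|^2+\|h\|^2.$$
By Lemma 2.4 and Markov's inequality, $\|B\|\le\eta$ with probability at least $9/10$. In that event $\|\zeta^\dagger\|\le1$, and $(1+\eta)^{-2}I\preceq M\preceq(1+\eta)^2I$. So $M$ has condition number at most $\kappa$.

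Let $(x,y)$ lie in the cube $\Gamma$ with centre $(\bar x,\bar y)$, and put $\bar u=\bar y-B\bar x$. Let $P_j$ be the projection of $\mathbb R^m$ onto its first $j$ coordinates, with $P_0=0$. Define $G(\zeta)$ in three cases.

(a) If $\|\bar u\|>\tau$, take the least $k$ with $\langle\omega_{\Gamma,k},\bar u\rangle\ge\|\bar u\|/(2\sqrt m)$. Put $G(\zeta)=2\varepsilon(0,\omega_{\Gamma,k},0)$.

(b) If $\|\bar u\|\le\tau$ and $\|\bar x-x^*\|>\delta$, take the least $j$ with $\|P_j(\bar x-x^*)\|>\delta$. Put $G(\zeta)=2\varepsilon(a,0,0)$, where $a=P_j(\bar x-x^*)/\|P_j(\bar x-x^*)\|$.

(c) Otherwise, put $G(\zeta)=\zeta-\zeta^\dagger$.

For fixed $\bar u\neq0$, the variable $Z=\langle\omega_{\Gamma,k},\bar u\rangle$ is symmetric, with $\mathbb EZ^2=\|\bar u\|^2/m$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, each trial in (a) succeeds with probability at least $3/32$. Thus the least index $k$ has expectation below $11$, and almost surely it exists for every cube in case (a).

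We check that $G$ is admissible when $\|B\|\le\eta$. Put $u=y-Bx$, so that $\|u-\bar u\|\le2\varepsilon$. In cases (a) and (b), respectively,
$$\langle(0,\omega_{\Gamma,k},0),\zeta-\zeta^\dagger\rangle_M=\langle\omega_{\Gamma,k},u\rangle\ge10\varepsilon-2\varepsilon=8\varepsilon,$$
$$\langle(a,0,0),\zeta-\zeta^\dagger\rangle_M=\langle a,x-x^*\rangle-\langle Ba,u\rangle\ge(\delta-\varepsilon)-(\tau+2\varepsilon)\ge8\varepsilon.$$
In both cases $\langle G(\zeta),\zeta-\zeta^\dagger\rangle_M\ge16\varepsilon^2\ge\|G(\zeta)\|_M^2$. In case (c), (2.1) is an equality. Clearly $G$ vanishes only at $\zeta^\dagger$.

The residual is $2\varepsilon$ in cases (a) and (b), so success requires an evaluation in case (c). Fix a deterministic algorithm and stop it at its first such evaluation. Let $\mathcal S$ be the event that this evaluation occurs. We estimate $\mathbb P(\mathcal S)$ without conditioning on $\|B\|$.

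**Step 2: The run has a short description.** Give evaluation $t$ the label $k_t=k$ if it visits a new cube and falls in case (a) with index $k$. In all other cases, including the times after the stop, put $k_t=0$.

Given $B$, $x^*$ and the past, the vectors attached to a new cube are still independent and uniform. Hence $\mathbb Ek_t\le11$, and with probability at least $9/10$,
$$k_1+\dots+k_n\le110n. \tag{3.11}$$
There are $\binom{111n}n\le2^{111n}$ label sequences satisfying (3.11).

Given $x^*$ and all the vectors $\omega_{\Gamma,k}$, the labels determine every evaluated point, without reference to $B$. Indeed, an old cube repeats its earlier answer, and a positive label specifies the answer. A zero label at a new cube means that $\|\bar u\|\le\tau$, and then $x^*$ determines either the answer or the stop.

**Step 3: Success forces a large determinant.** For $i=1,\dots,m$, let $(x^i,y^i)$ be the centre of the first visited cube with
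$$\|\bar u\|\le\tau,\qquad\|P_{i-1}(\bar x-x^*)\|\le\delta,$$
if there is one. On $\mathcal S$ all these centres exist. They need not be distinct.

Before this visit, each answer comes from case (a), or from case (b) with $j<i$. So the existence and the value of $(x^i,y^i)$ depend only on $B$, the vectors $\omega_{\Gamma,k}$, and $x_1^*,\dots,x_{i-1}^*$. They are independent of $x_i^*$.

For every real $s$ we have $\mathbb E\log_+(\gamma/|s-x_i^*|)\le1$, where $\log_+=\max\{\log,0\}$. By Markov's inequality, with probability at least $9/10$,
$$\sum_i\log_+\frac\gamma{|x^i_i-x_i^*|}\le10m, \tag{3.12}$$
the sum being over the centres that exist.

Assume $\mathcal S$ and (3.12). Let $\mathbf X$ and $\mathbf Y$ be the matrices with columns $x^i$ and $y^i$. Then
$$\|\mathbf Y-B\mathbf X\|_F^2\le m\tau^2. \tag{3.13}$$
Let $U$ have columns $P_{i-1}(x^i-x^*)$, and let $\mathbf 1$ be the vector of ones. The matrix
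$$T=\mathbf X-x^*\mathbf 1^T-U$$
is lower triangular, with diagonal entries $x^i_i-x_i^*$.

For an $m\times m$ matrix $A$, put $\ell(A)=\log\det(I+AA^T/\delta^2)$. If $A=A_1+A_2+A_3$, then $AA^T\preceq3\sum_kA_kA_k^T$. Also $\det(I+P+P')\le\det(I+P)\det(I+P')$ for positive semidefinite $P,P'$. Hence
$$\ell(T)\le m\log3+\ell(\mathbf X)+\ell(x^*\mathbf 1^T)+\ell(U).$$
The terms other than $\ell(\mathbf X)$ satisfy
$$\begin{aligned}\ell(T)&\ge2\log|\det(T/\delta)|\ge2m\log q-20m,\\ \ell(x^*\mathbf 1^T)&\le\log(1+m^2q^2)\le2\log q+m,\\ \ell(U)&\le\|U\|_F^2/\delta^2\le m.\end{aligned}$$
Since $m\ge2$, it follows that
$$\ell(\mathbf X)\ge m\log q-24m. \tag{3.14}$$

**Step 4: Counting.** First let $\mathbf X,\mathbf Y$ be fixed matrices satisfying (3.14). The rows of $(\sqrt m/\tau)B\mathbf X$ are independent centred Gaussian vectors with covariance $W=\mathbf X^T\mathbf X/\delta^2$. For such a vector $Z$ and any fixed $y$, Gaussian integration gives
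$$\mathbb Ee^{-\|y-Z\|^2/2}\le\det(I+W)^{-1/2}.$$
By Markov's inequality and $\log q\ge60$, the probability of (3.13) is therefore at most
$$e^{m^2/2}\,\mathbb E\exp\Big(-\frac m{2\tau^2}\|\mathbf Y-B\mathbf X\|_F^2\Big)\le\exp\Big(\frac{m^2}2-\frac m2\ell(\mathbf X)\Big)\le e^{-2m^2}q^{-m^2/4}.$$

Now condition on $x^*$ and the vectors $\omega_{\Gamma,k}$. This leaves the law of $B$ unchanged. By Step 2, each label sequence determines at most one pair $(\mathbf X,\mathbf Y)$. A union bound over the sequences satisfying (3.11), together with (3.10), gives
$$\mathbb P(\mathcal S)\le\frac1{10}+\frac1{10}+2^{111n}e^{-2m^2}q^{-m^2/4}\le\frac15+e^{-8}.$$

Averaging over the seed gives the same bound for a randomized algorithm. Since $\mathbb P(\|B\|\le\eta)\ge9/10$, some admissible realization of $G$ has success probability at most $1/4$. Lemma 2.5 replaces it by a continuous one with success probability at most $1/3$. ∎

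**Corollary 3.3.** *Let $\kappa>1$, $d\ge4$, $\xi<1$ and $0<\varepsilon\le\varepsilon_0(\kappa)$. The least number of evaluations with which a deterministic algorithm succeeds on every instance lies between $c\,\Phi(d,\varepsilon)$ and $C\,\Phi(d,\varepsilon)$. The same holds for randomized algorithms required to succeed with probability at least $1/2$. If $\varepsilon\ge1/d$, this order is attained by the Mann iteration*
$$\zeta_0=0,\qquad\zeta_{n+1}=\zeta_n-G(\zeta_n).$$
*If $\varepsilon<1/d$, it is attained by* (3.1).

*Proof.* The lower bound is Theorem 3.2. For the Mann iteration, (2.1) gives
$$\|\zeta_{n+1}-\zeta^\dagger\|_M^2\le\|\zeta_n-\zeta^\dagger\|_M^2-r(\zeta_n)^2.$$
So it succeeds within $\lceil\kappa/\varepsilon^2\rceil$ evaluations. If $d\varepsilon\ge1$, this is at most $C\Phi$, because $\Phi\ge\varepsilon^{-2}\log2$. If $d\varepsilon<1$, then $d^2\log(2+1/(d\varepsilon))\le2\Phi$, and Theorem 3.1 applies. ∎

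We now add the inclusion (1.1), with $\|\Upsilon\|\le1$, and assume that $\zeta^\dagger$ also solves it. Write $J^\chi=(I+\chi)^{-1}$, and define
$$\widetilde r(\zeta)=\max_i\big\{r(\zeta),\ \|(I-J^{\chi_i})\zeta\|,\ \|(I-J^{\Xi_i})\Upsilon\zeta\|\big\}.$$
The algorithm may use $\Upsilon$, $\Upsilon^*$ and all resolvents free of charge. Success now means evaluating a point with $\widetilde r(\zeta)\le\varepsilon$.

**Theorem 3.4.** *Let $\kappa>1$, $d\ge4$, $\xi<1$ and $0<\varepsilon\le\eta/12$.*

(i) *A deterministic algorithm solves every such problem within $(3\sqrt\kappa/\varepsilon)^d$ evaluations.*

(ii) *Suppose that a randomized algorithm makes at most*
$$n\le\frac14\Big(\frac\eta{12\varepsilon}\Big)^{(d-3)/2}$$
*evaluations. Then it succeeds with probability at most $1/3$ on some problem with $N=1$ in which $\Lambda_1$ is continuous and has a unique fixed point, and* (1.1) *is one fixed linear equation.*

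*Proof.* (i) By (2.1), $r(\zeta)\le\|\zeta-\zeta^\dagger\|_M$. The mappings $I-J^{\chi_i}$ and $I-J^{\Xi_i}$ are nonexpansive, so $\widetilde r(\zeta)\le\sqrt\kappa\,\|\zeta-\zeta^\dagger\|$. It suffices to evaluate an $(\varepsilon/\sqrt\kappa)$-net of the unit ball and apply Lemma 2.4.

(ii) Write $\zeta=(x,y,s)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$. Take $\chi_1=0$ and $\Upsilon\zeta=y$, and let $\Xi_1$ be the normal cone of $\{0\}\subset\mathbb R$. Then (1.1) is the equation $y=0$, with residual $|y|$.

Choose $w$ uniformly on the unit sphere of $\mathbb R^{d-2}$ and, independently, $s^*$ uniformly in $[0,1/2]$. Put
$$\zeta^\dagger=(w/2,0,s^*),\qquad\|\zeta\|_M^2=\|\zeta\|^2-2\eta y\langle w,x\rangle.$$
Then $\|\zeta^\dagger\|\le1$, and the condition number of $M$ is $(1+\eta)/(1-\eta)\le\kappa$.

Let $\hat x=x/\|x\|$, with $\hat x$ a fixed unit vector if $x=0$. Put $v(\zeta)=(0,1,0)$ if $\|x\|\le1/2$, and $v(\zeta)=(\hat x,0,0)$ otherwise. With $\theta=6\varepsilon/\eta$ and $\delta=2^{-n-5}$, define
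$$G(\zeta)=\begin{cases}2\varepsilon\,v(\zeta)&\text{if }|y|\le\varepsilon\text{ and }\langle w,\hat x\rangle\le1-\theta,\\ \big(0,0,\delta\operatorname{sign}(s-s^*)\big)&\text{if }|y|>\varepsilon\text{ and }|s-s^*|\ge\delta,\\ \zeta-\zeta^\dagger&\text{otherwise.}\end{cases}$$

In the first case $\|v\|_M=1$. According as $\|x\|\le1/2$ or $\|x\|>1/2$, the product $\langle v,\zeta-\zeta^\dagger\rangle_M$ equals
$$y+\eta\big(\tfrac12-\langle w,x\rangle\big)\qquad\text{or}\qquad\|x\|-\big(\tfrac12+\eta y\big)\langle w,\hat x\rangle.$$
Each expression is at least $\eta\theta/2-\varepsilon=2\varepsilon$, so (2.1) holds. In the second case, (2.1) reads $\delta|s-s^*|\ge\delta^2$. In the third it is an equality. Thus $G$ is admissible, and success requires an evaluation in the third case.

Fix a deterministic algorithm. Consider the auxiliary run that uses the first formula whenever $|y|\le\varepsilon$, and the second whenever $|y|>\varepsilon$, with $\operatorname{sign}0=1$. Its points agree with those of the true run up to and including the first point in the third case.

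The auxiliary run is independent of $w$. A cap of angular radius $\varphi\le\pi/2$ on the sphere $S^{d-3}$ has normalized measure at most $\frac12\sin^{d-3}\varphi$. So the probability that one of its points has $\langle w,\hat x\rangle>1-\theta$ is at most
$$\frac n2(2\theta)^{(d-3)/2}\le\frac18.$$

Each point has at most two possible auxiliary answers. Hence all points of the auxiliary run lie in a set of at most $2^n$ points that does not depend on $s^*$. The probability that one of them has $|s-s^*|<\delta$ is at most $2^n\cdot4\delta=1/8$.

The success probability is therefore at most $1/4$. For a randomized algorithm, average over the seed, fix a pair $(w,s^*)$ with success probability at most $1/4$, and apply Lemma 2.5. ∎

**Remark 3.5.** The difficulty in Theorem 3.4 comes from not knowing $M$. If $\widetilde r(\zeta)>\varepsilon$, then whichever of $MG(\zeta)$, $(I-J^{\chi_i})\zeta$ and $\Upsilon^*(I-J^{\Xi_i})\Upsilon\zeta$ corresponds to the largest residual separates $\zeta$ from the ball of radius $\varepsilon/\kappa$ about $\zeta^\dagger$. With $M$ known, the ordinary centre of gravity method thus succeeds within $O(d\log(2\kappa/\varepsilon))$ evaluations.

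**Remark 3.6.** The proof of [13, Theorem 3.1] uses quasi-nonexpansiveness in the original norm, and the conclusion can fail for $M\ne I$. On $\mathbb R^2$, take $\chi_1=0$, $\Xi_1=I$, $\Upsilon(x,y)=y$ and $\Lambda_1(x,y)=(x,\eta(x-1))$. This mapping is $(-1)$-demimetric for $\|(x,y)\|_M^2=x^2+y^2-2\eta xy$, and the only common solution is $(1,0)$. With the zero contraction and zero initial points, all iterates of the method in [13] remain on the line $x=0$.

**Remark 3.7.** We claim no bound on the arithmetic cost of (3.1). Our lower bounds concern continuous demimetric mappings, and we do not claim them for the smaller class of $M$-nonexpansive mappings. In Theorem 3.4, the exponent of $1/\varepsilon$ is determined only to lie between $(d-3)/2$ and $d$.
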